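\documentclass[a4paper,USenglish,cleveref,autoref]{lipics-v2021}
\usepackage{mathtools}
\hideLIPIcs
\nolinenumbers

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\probMSP}{\textsc{$k\rho$-MSP}}
\newcommand{\scut}{\mathrm{sc}}
\newcommand{\hs}{\mathrm{hs}}
\newcommand{\eps}{\varepsilon}
\newcommand{\etal}{et~al.}

\title{Localizing \texorpdfstring{$(k,\rho)$}{(k,rho)}-shortcuts in minor-free graphs}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Shortest paths}
\keywords{shortcuts, hopsets, nearest neighbors, shallow cuttings, excluded minors}

\begin{document}
\maketitle

\begin{abstract}
In a $(k,\rho)$-graph, shortest paths of at most $k$ hops lead from each node to $\rho$ of its nearest neighbors.
Although this requirement is local, the shortcuts that establish it interact across the whole graph.
We ask whether their number is nevertheless governed by the subgraphs on $\Oh(\rho)$ nodes.

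The answer is yes for graphs that exclude a fixed minor, directed or undirected, with arbitrary positive weights.
For every $\eps\in(0,1]$, we cover such a graph by sets of $\Oh(\rho/\eps^4)$ nodes and total size at most $(1+\eps)n$, so that each node lies in one set together with its $\rho$ nearest neighbors.
This is an analog of the shallow cutting lemma of computational geometry.
For fixed $\eps$, a randomized algorithm finds the cover in time $n\log^{\Oh(1)}n$ for every $\rho$, even though the neighborhoods can have total size $n\rho$.

It follows that $\Oh(kn\rho^{1/k})$ shortcuts suffice on these graphs.
For $k=2$ this is tight on planar graphs.
On cubic graphs of large girth, the answer to our question is no.
\end{abstract}

\section{Introduction}
A shortest path with many edges is an obstacle to parallel computation, since its edges are typically relaxed one after another.
The standard remedy is to insert shortcuts.
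An \emph{exact $k$-hopset} is a set of shortcuts after whose insertion every distance is realized by at most $k$ edges.
The size of such sets is well studied in terms of the number $n$ of nodes, both in general~\cite{BH} and for graphs with small separators~\cite{Cohen,GPPR,GKV}.

Stepping algorithms for shortest paths~\cite{BGST,DGSZ} need less than a hopset.
Blelloch~\etal~\cite{BGST} only require each node to reach its $\rho$ nearest neighbors within $k$ hops, and call the result a $(k,\rho)$-graph.
Leonhardt, Meyer, and Penschuck~\cite{LMP} study the problem \probMSP{} of achieving this with the fewest shortcuts.
They prove it NP-hard for $k\ge3$, show that solving it separately for each node can be far from optimal, and ask for bounds on the size of a solution.
Rocha Avila~\etal~\cite{ABLS} extend the hardness to all $k\ge 2$ and $\rho\ge k+2$.
For planar graphs and constant $k$, we know of two earlier upper bounds.
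Treating each node separately gives $\Oh(n\rho/k)$ shortcuts~\cite{LMP}, which makes no use of planarity.
A full hopset has size $\Oh(n^{1+1/k})$, which makes no use of~$\rho$.

Since each node only looks at $\rho$ others, it is natural to ask whether $\rho$ takes over the role of~$n$:
\emph{does a $(k,\rho)$-graph need more shortcuts per node than a full hopset of a graph on $\Oh(\rho)$ nodes?}
We have not found this question in the literature.
The difficulty is that nearest neighborhoods overlap irregularly.
Their radii vary, the relation is not symmetric, and one node may be near to all others.
The usual tool, an $r$-division~\cite{Fred}, has to enlarge each region by the neighborhoods of its $\Oh(\sqrt r)$ boundary nodes.
This bounds the total size by $\Oh(n+n\rho/\sqrt r)$, which is linear only for regions with $\Omega(\rho^2)$ nodes.

\paragraph*{Our contribution.}
Throughout, weights are positive and graphs may be directed.
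In \cref{sec:cover}, we show that every $K_h$-minor-free graph can be covered by sets of size $(h/\eps)^{\Oh(1)}\rho$ and total size at most $(1+\eps)n$, such that the $\rho$ nearest neighbors of any node lie in a single set (\cref{thm:cover}).
In \cref{sec:algorithm}, we compute such a cover with high probability in time $n\cdot(h\log n/\eps)^{\Oh(1)}$, without ever listing the neighborhoods.

\cref{sec:shortcuts} answers our question for every class that excludes a minor and is closed under subgraphs and disjoint unions.
Up to constant factors, the worst-case number of shortcuts per node lies between the worst-case hopset sizes per node on $\rho+1$ and on $\Oh(\rho)$ nodes (\cref{thm:local}).
In particular, $\Oh(kn\rho^{1/k})$ shortcuts suffice for every fixed excluded minor, and for $k=2$ the worst case on planar graphs is $\Theta(n\sqrt\rho)$.

In \cref{sec:limits}, we extend the cover to the nearest members of an arbitrary set of sites.
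This version holds for a class of undirected graphs, under all weights, exactly if the class excludes a minor.
We also show that cubic graphs of large girth need $\Omega(n\rho^{1/k}/\log\rho)$ shortcuts, although their small subgraphs are forests.

For points in the Euclidean plane, covers of this kind follow from Matou\v{s}ek's shallow cutting lemma~\cite{Mat}, and Miller~\etal~\cite{MTTV} give separators for Euclidean nearest neighbor graphs.
For balls in graphs, there are hitting set theorems under an excluded minor~\cite{Bousquet} and bounds on the shallow cell complexity in the planar case~\cite{BC}.
We are not aware of a shallow cutting lemma for minor-free graphs.

Our proof adapts three known techniques: the sampling argument of Clarkson and Shor~\cite{CS}, the decomposition of Klein, Plotkin, and Rao~\cite{KPR}, and the method by which Bonnet~\etal~\cite{BKLLM} obtain either a separator or a clique minor.
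We apply them to an auxiliary graph that is a region intersection graph in the sense of Lee~\cite{Lee}.
Separator theorems for such graphs (see~\cite{DRSW}, also for a gap in~\cite{Lee}) offer another route from our \cref{lem:sparse} to the existence of covers.
However, the auxiliary graph can have $\Omega(n\rho)$ edges, so we give a direct proof that never needs to build it.

\section{Preliminaries}\label{sec:prelim}
Let $G=(V,E)$ be a graph with $n$ nodes and weights $W\colon E\to\mathbb R_{>0}$.
We view an undirected edge as two opposite arcs, and write $d(u,v)$ for the distance from $u$ to~$v$.
Minors, walks, and connectivity refer to the underlying simple undirected graph, whereas shortest paths are directed.
We assume $h\ge3$.
A $K_h$-minor-free simple graph on $s$ nodes has at most $\delta s$ edges, where $1\le\delta=\Oh(h\sqrt{\log h})$~\cite{Kos,Tho}.
The notation $\Oh_h$ hides factors depending on~$h$.

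A \emph{shortcut} is a new edge from $u$ to $v$ of weight $d(u,v)<\infty$.

\begin{definition}\label{def:krho}
A graph is a \emph{$(k,\rho)$-graph} if every node $u$ reaches some set of $\rho$ nearest other nodes by shortest paths with at most $k$ edges.
If $u$ reaches fewer than $\rho$ other nodes, the condition applies to all of them.
\probMSP{} asks for a smallest set of shortcuts that turns $G$ into a $(k,\rho)$-graph.
\end{definition}

This is the formulation of~\cite{ABLS} and of the integer program in~\cite{LMP}.
The formal definition in~\cite{LMP} also demands all nodes that are tied with the $\rho$-th nearest one.
Every $(k,\rho)$-graph meets that demand with $k+1$ hops, because the predecessor of a tied node on a shortest path is strictly closer.

To break ties, we fix distinct offsets $\xi_x>0$ for $x\in V$.
They are smaller than every positive difference between the weights of two directed paths, where trivial paths count.
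The \emph{key} of $x$ at $u$ is $\bar d(u,x)=d(u,x)+\xi_x$.
The finite keys at $u$ are distinct, the smallest is $\xi_u$, and they increase along every shortest path that starts in~$u$.

\begin{definition}
The \emph{$\rho$-neighborhood} $N_\rho(u)$ consists of the $\rho+1$ nodes with the smallest finite keys at $u$, or of all nodes reachable from $u$ if there are fewer.
A \emph{$\rho$-cover} is a family of node sets such that every $\rho$-neighborhood is contained in one of them.
\end{definition}

\section{Covering the neighborhoods of a minor-free graph}\label{sec:cover}

\begin{theorem}\label{thm:cover}
Let $G$ be a $K_h$-minor-free graph with positive weights, let $1\le\rho\le n$, and let $0<\eps\le1$.
Then $G$ has a $\rho$-cover with at most $n/\rho$ sets, each of size $\Oh(h^{22}\eps^{-4}\rho)$, whose sizes sum to at most $(1+\eps)n$.
\end{theorem}

We split the graph recursively into two slightly overlapping sides, such that every neighborhood stays on one side.
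\cref{sec:balls} sets up a notion of ball that is inherited by the sides.
\cref{sec:cells} partitions the nodes into cells in which any two nodes are connected by a short chain of balls.
In \cref{sec:separate}, we show that a few such partitions yield a good split, as otherwise there is a $K_h$ minor.
\cref{sec:recursion} completes the proof.

\subsection{Ball systems}\label{sec:balls}

\begin{definition}\label{def:system}
Let $t\ge2$.
A \emph{$t$-ball system} on $G$ is a function $f\colon V\to\mathbb R$ such that
\begin{enumerate}
\item $f(u)\ge\xi_u$ for every node $u$,
\item $f(u)\le W(u,v)+f(v)$ for every arc $(u,v)$, and
\item every \emph{ball} $B(u)=\{x\mid \bar d(u,x)\le f(u)\}$ has at most $t$ nodes.
\end{enumerate}
\end{definition}

For $R\subseteq V$ and an integer $\kappa\ge1$, let $f_{R,\kappa}(u)$ be the $\kappa$-th smallest key at $u$ of a node of~$R$.
If $u$ reaches fewer than $\kappa$ such nodes, let it be a fixed number that exceeds all finite keys.
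This function satisfies the first two conditions, because $\bar d(u,x)\le W(u,v)+\bar d(v,x)$ for all~$x$.
Hence $f_{V,\rho+1}$ is a $(\rho+1)$-ball system whose balls are the $\rho$-neighborhoods.

\begin{observation}\label{obs:restrict}
The restriction of a $t$-ball system to an induced subgraph $G[U]$ is a $t$-ball system.
Every ball that is contained in $U$ is also a ball of the restriction.
\end{observation}
\begin{proof}
Distances can only grow in $G[U]$.
A ball $B(u)$ contains all shortest paths from $u$ to its members, so these distances do not change if $B(u)\subseteq U$.
\end{proof}

Until the end of \cref{sec:separate}, fix a $t$-ball system on a $K_h$-minor-free graph $G=(V,E)$ with $s$ nodes.
Two distinct nodes are adjacent in the \emph{conflict graph} if some ball contains both.
We write $\Gamma[x]$ and $\Gamma[X]$ for closed neighborhoods in this graph.

Let $C(x)=\{u\mid x\in B(u)\}$.
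This set contains $x$.
By the second condition of \cref{def:system}, it also contains every shortest path from one of its nodes to $x$, and so it is connected in~$G$.
Moreover, $x\in\Gamma[y]$ holds exactly if $C(x)$ and $C(y)$ intersect.

The conflict graph is sparse.
The proof uses the sampling technique of~\cite{CS}; similar arguments for balls appear in~\cite{Bousquet,BC}.

\begin{lemma}\label{lem:sparse}
We have $\sum_{x\in V}|\Gamma[x]|\le7\delta ts$.
\end{lemma}
\begin{proof}
Put each node into a set $T$ independently with probability $1/t$.
Assign each node $u$ that reaches $T$ to the member of $T$ with the smallest key at~$u$.
If $v$ lies on a shortest path from $u$ to $y$, the triangle inequality gives
\begin{equation}\label{eq:mono}
\bar d(v,z)<\bar d(v,y)\quad\Longrightarrow\quad \bar d(u,z)<\bar d(u,y).
\end{equation}
Hence the nodes assigned to any $y\in T$ form a connected set that contains~$y$.
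Contracting these sets and deleting all other nodes yields a minor with at most $\delta|T|$ edges.

Suppose that $B(u)\cap T=\{x,y\}$, where $x$ has the smaller key at~$u$.
By \eqref{eq:mono}, every node on a shortest path from $u$ to $y$ is assigned to $x$ or to~$y$.
The first node is assigned to $x$ and the last to $y$, so $\{x,y\}$ is an edge of the minor.
Each of the $J$ edges of the conflict graph therefore appears in the minor with probability at least $t^{-2}(1-1/t)^{t-2}\ge 1/(et^2)$.
Taking expectations gives $J/(et^2)\le\delta s/t$.
The sum in question is $s+2J\le(1+2e)\delta ts$.
\end{proof}

\subsection{Links and cells}\label{sec:cells}
We will have to disregard some nodes of the conflict graph.
We cannot delete them from $G$, since shortest paths to other nodes pass through them.
Instead, we let each of them stand in for the nearest node that is still of interest.

Fix a non-empty set $P\subseteq V$.
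Let $g(v)=\min_{x\in P}\bar d(v,x)$, and let $\pi(v)\in P$ attain this minimum if it is finite.
Like $f$, the function $g$ satisfies $g(u)\le W(u,v)+g(v)$ on every arc.

\begin{definition}
An \emph{arm} is a possibly trivial directed path from $u$ to $v$ whose weight $w$ satisfies $w+g(v)\le f(u)$.
A \emph{link} is a walk that traverses one arm backwards and then an arm with the same start node forwards.
For $U\subseteq V$, the graph $L_U$ on $U$ joins two distinct nodes if they are the ends of a link that lies entirely in~$U$.
\end{definition}

The functions $f$ and $g$ in this definition do not depend on $U$.
Thus $L_{U'}$ is a subgraph of $L_U$ whenever $U'\subseteq U$.

\begin{lemma}\label{lem:links}
Links have the following properties.
\begin{enumerate}
\item Subpaths of arms are arms, and subwalks of links are links. In particular, the nodes of a link in $U$ form a clique of $L_U$.
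\item For every ball, $B(u)\cap P$ is a clique of $L_V$.
\item If $v$ and $v'$ are adjacent in $L_V$, then $v\in C(\pi(v))$, and $C(\pi(v))$ intersects $C(\pi(v'))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split an arm from $u$ to $v$ at nodes $a$ and $b$ into three parts of weights $w_1,w_2,w_3$.
Then $w_2+g(b)\le w_2+w_3+g(v)\le f(u)-w_1\le f(a)$, so the middle part is an arm.
A subwalk of a link therefore consists of two arms with a common start, one of which may be trivial.

For $x\in B(u)\cap P$, a shortest path from $u$ to $x$ is an arm, since $g(x)\le\xi_x$.
This gives the second claim.
Finally, an arm from $u$ to $v$ shows that $\bar d(u,\pi(v))\le f(u)$, that is, $u\in C(\pi(v))$.
Apply this to both arms of a link from $v$ to $v'$, and to the trivial arm at~$v$.
\end{proof}

By the first property, if $U'$ is the node set of a component of $L_U$, then every link in $U$ that meets $U'$ lies in $U'$.
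Hence $L_{U'}$ is that component.

The next lemma carries the argument of~\cite{KPR} over to links.
Abrishami~\etal~\cite{Abrishami} prove a related decomposition for region intersection graphs.

\begin{lemma}\label{lem:cells}
For every integer $r\ge2$, the set $V$ can be partitioned into \emph{cells} such that
\begin{enumerate}
\item any two nodes of a cell have distance less than $8h^2r$ in $L_V$, and
\item at most $2hs/r$ nodes have a neighbor in $L_V$ that belongs to another cell.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with the components of $L_V$ and refine them in $h$ rounds, keeping $L_U$ connected for every part~$U$.
In each round, we treat each part $U$ as follows.
Choose a root in $U$, and let the \emph{level} $\lambda(v)$ be the distance in $L_U$ from the root to~$v$.
Choose a residue $a$ modulo $r$ such that at most $2|U|/r$ nodes have a level congruent to $a$ or $a+1$, and mark these nodes.
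Cut $U$ into the \emph{slabs} $F=\{v\in U\mid a'<\lambda(v)\le a'+r\}$ with $a'\equiv a$, and replace $U$ by the components of the graphs~$L_F$.
The parts after the last round are the cells.

\emph{Second property.}
Suppose that a link joins $v$ to another cell.
Consider the round in which this link ceases to lie in a single part~$U$.
It does not lie in a single slab $F$, as it would then lie in a component of~$L_F$.
So $v$ has a neighbor in $L_U$ in another slab, and $v$ is marked.
At most $2hs/r$ nodes are marked in total.

\emph{First property.}
Let $U_0\supseteq\dots\supseteq U_h$ be the parts that lead to a cell $U_h$.
Write $\lambda_i$ for the levels in $U_i$, and let $F_i=\{v\in U_i\mid a_i<\lambda_i(v)\le a_i+r\}$ be the slab containing $U_{i+1}$.
If $a_i\le2r$ for some $i$, the whole cell is within distance $3r$ of a root and we are done.
So let $a_i>2r$ for all~$i$.

Suppose that two nodes of $U_h$ have distance at least $8h^2r$ in $L_V$.
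Since $L_{U_h}$ is connected, the distances from the first of them to the nodes of $U_h$ take all values up to $8h^2r\ge(h-1)(8hr+1)$.
We thus find $x_1,\dots,x_h\in U_h$ with pairwise distances greater than $8hr$ in~$L_V$.

For $i=h,h-1,\dots,0$, we construct pairwise disjoint subsets $A_1,\dots,A_h$ and $T_i,\dots,T_{h-1}$ of $U_i$, each connected in $G$, and nodes $y_j\in A_j$, such that
\begin{enumerate}
\item[(a)] an edge of $G$ joins each $A_j$ to each of $T_i,\dots,T_{h-1}$,
\item[(b)] all nodes of $A_j$ are within distance $4r(h-i)$ of $x_j$ in $L_V$, and
\item[(c)] each $y_j$ has distance greater than $r$ in $L_{U_i}$ from $T_i\cup\dots\cup T_{h-1}$.
\end{enumerate}
For $i=0$ this is a $K_{h,h}$ minor, which contains a $K_h$ minor, a contradiction.
For $i=h$, take $A_j=\{x_j\}$ and $y_j=x_j$.

We now pass from $i+1$ to $i$, with levels referring to $\lambda_i$.
A node of level $\lambda>0$ has a link in $U_i$ to a node of level $\lambda-1$.
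The nodes of this link form a clique, so they all have level $\lambda$ or $\lambda-1$.
We truncate the link at its first node of level $\lambda-1$.
Concatenating such links gives a walk from $y_j$ to the root along which the level never increases.
Let $D_j$ be the initial part of this walk on the levels at least $a_i-2r$.
We add $D_j$ to $A_j$, and let $T_i$ be the union of the remaining parts of the $h$ walks.
The set $T_i$ is connected through the root, and (a) holds.

The walk $D_j$ consists of at most $3r+1\le4r$ links, which gives~(b).
By the choice of the $x_j$, the sets $A_j$ remain disjoint.
The part of $D_j$ on levels above $a_i$ consists of at most $r$ links that lie in $F_i$.
It therefore lies in $U_{i+1}$, within distance $r$ of $y_j$ in $L_{U_{i+1}}$.
By (c) for $i+1$, it avoids $T_{i+1},\dots,T_{h-1}$.
The rest of $D_j$ avoids these sets because it lies outside $U_{i+1}$.
The set $T_i$ is the only one with levels below $a_i-2r$, and it has no other levels.
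Hence all sets are disjoint.

Finally, choose the new $y_j$ on $D_j$ at level $a_i-r$.
All nodes of $T_i\cup\dots\cup T_{h-1}$ have a level above $a_i$ or below $a_i-2r$, which gives~(c).
\end{proof}

\subsection{Separating the balls}\label{sec:separate}
Set $\gamma=1/(8h^2)$.

\begin{lemma}\label{lem:separate}
There is an absolute constant $c$ with the following property.
If $0<\sigma\le1$ and $s\ge c\,h^{14}\sigma^{-4}t$, then there are a partition $V=V_1\cup V_2$ with $|V_1|,|V_2|\ge\gamma s$ and a set $Z$ with $|Z|\le\sigma s$, such that every ball is contained in $V_1\cup Z$ or in $V_2\cup Z$.
\end{lemma}

If \cref{lem:cells} produces no giant cell, we can read off the partition.
Otherwise most nodes have short routes to a common root.
We then disregard the nodes that these routes often touch, and try again.
If this fails too often, random routes form a clique minor.
The scheme follows the stochastic connectors of~\cite{BKLLM} and the almost-embeddings of~\cite{KL}, with node removal in place of reweighting.

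\begin{proof}
Let
\[
r=\lceil4h/\sigma\rceil,\qquad \ell=8h^2r,\qquad \eta=\frac1{4h^4\ell},\qquad \theta=\frac{\sigma\eta}{16h^2\ell}.
\]
Then $\ell\le40h^3/\sigma$ and $\theta=\Omega(\sigma^3/h^{12})$.
Below, $b$ denotes a uniformly random node.
For a random set $Y\subseteq V$, call $X$ an \emph{$\alpha$-heavy set} of $Y$ if it contains all nodes $x$ with $\mathbb P[x\in Y]>\alpha$ and no node with $\mathbb P[x\in Y]<\alpha/4$.
Such a set exists, and its size is at most $4\,\mathbb E|Y|/\alpha$.

Let $X_0$ be a $\theta$-heavy set of $\Gamma[b]$.
By \cref{lem:sparse}, $|X_0|\le28\delta t/\theta$.
This is at most $\sigma s/4$ if $c$ is large enough.
Every $x\notin X_0$ satisfies $|\Gamma[x]|=s\cdot\mathbb P[x\in\Gamma[b]]\le\theta s$.

\emph{The attempts.}
We make up to $M=h+\binom h2\le h^2$ attempts.
A failed attempt $i$ produces a set $X_i$ of size at most $\sigma s/(4h^2)$.
Attempt $i$ applies \cref{lem:cells} with $P=P_i=V\setminus(X_0\cup\dots\cup X_{i-1})$.
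Note that $|V\setminus P_i|\le\sigma s/2$.

Suppose first that no cell has more than $(1-\gamma)s$ nodes.
If some cell has at least $\gamma s$ nodes, let it be $V_1$.
Otherwise, collect cells into $V_1$ until it first has at least $\gamma s$ nodes.
In both cases $V_2=V\setminus V_1$ has at least $\gamma s$ nodes as well.
Let $Z$ consist of $V\setminus P_i$ and the at most $2hs/r\le\sigma s/2$ nodes with a neighbor in another cell.
By \cref{lem:links}, each set $B(u)\cap P_i$ is a clique of $L_V$.
It thus lies in a single cell or in $Z$, and the lemma follows.

Otherwise the attempt fails, and some cell $D_i$ has more than $(1-\gamma)s$ nodes.
Fix a root in $D_i$ and a breadth-first search tree of $L_V$ from it.
For $v\in D_i$, let $Q_i(v)\subseteq P_i$ be the image under $\pi$ of the tree path from the root to $v$.
It has at most $\ell$ nodes.
By \cref{lem:links}, the \emph{route}
\[
\widehat Q_i(v)=\bigcup_{x\in Q_i(v)}C(x)
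\]
is connected in $G$ and contains $v$ and the root.
For $v\notin D_i$, let both sets be empty.
Let $X_i$ be an $\eta$-heavy set of $\Gamma[Q_i(b)]$.
Since $Q_i(b)$ avoids $X_0$, we have $|X_i|\le4\ell\theta s/\eta=\sigma s/(4h^2)$, as required.

\emph{Not all attempts fail.}
Assume that they do.
Let $i<j$, and let $b,b'$ be independent uniformly random nodes.
The routes $\widehat Q_i(b)$ and $\widehat Q_j(b')$ intersect only if some node of $Q_j(b')$ lies in $\Gamma[Q_i(b)]$.
For every value of $b'$, the set $Q_j(b')$ has at most $\ell$ nodes and avoids~$X_i$.
Hence
\begin{equation}\label{eq:collide}
\mathbb P\big[\widehat Q_i(b)\cap\widehat Q_j(b')\ne\emptyset\big]\le\ell\eta=\frac1{4h^4}.
\end{equation}

Rename the $M$ attempts by the elements $p$ and the two-element subsets $\{p,q\}$ of $\{1,\dots,h\}$.
For each ordered pair $p\ne q$, draw an independent uniformly random node $b_{pq}$, and set
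\[
Y_p=\bigcup_{q\ne p}\widehat Q_p(b_{pq}),\qquad
Y_{\{p,q\}}=\widehat Q_{\{p,q\}}(b_{pq})\cup\widehat Q_{\{p,q\}}(b_{qp}).
\]
These sets involve fewer than $2h^2$ routes.
The probability that one of them is empty is at most $2h^2\gamma=1/4$.
Among the fewer than $2h^4$ pairs of routes, consider those that come from different attempts and different draws.
By \eqref{eq:collide}, the probability that some such pair intersects is at most $1/2$.
Fix an outcome in which neither event occurs.

Each $Y$-set is then connected through the root of its attempt, and $Y_{\{p,q\}}$ meets both $Y_p$ and~$Y_q$.
All other pairs of $Y$-sets share no draw and are therefore disjoint.
Inside each $Y_{\{p,q\}}$, choose a minimal path from $Y_p$ to $Y_q$.
Together with $Y_1,\dots,Y_h$, these paths form a $K_h$ minor, a contradiction.
\end{proof}

\subsection{The recursion}\label{sec:recursion}

\begin{proof}[Proof of \cref{thm:cover}]
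Take any $t$-ball system with $\rho+1\le t\le4(\rho+1)$ whose balls contain the $\rho$-neighborhoods, for instance $f_{V,\rho+1}$.
Let $s_0=c'h^{22}\eps^{-4}t$ for a large absolute constant~$c'$.
Starting with $U=V$, we output $U$ if $s=|U|\le s_0$.
Otherwise, we apply \cref{lem:separate} to the restriction to $G[U]$ with
\[
\sigma(s)=\frac{\eps\gamma}{6\,(1+\ln(s/s_0))^2},
\]
and recurse on $V_1\cup Z$ and $V_2\cup Z$.
The lemma applies because $(1+\ln y)^8=\Oh(y)$ for $y\ge1$.
By \cref{obs:restrict}, an original ball that lies in $U$ also lies in one of the two children.
Hence the output is a $\rho$-cover.

Each child has at most $(1-\gamma+\sigma(s))s\le e^{-\gamma/2}s$ nodes.
The two sizes sum to at most $(1+\sigma(s))s$.
By induction, the total size of the output is at most $n$ times the largest product of the factors $1+\sigma(s)$ along a branch of the recursion.
Number the splitting calls on a branch by $j=0,1,\dots$ from the bottom.
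Call $j$ has $s\ge s_0e^{j\gamma/2}$, so the values $\sigma(s)$ on the branch sum to at most
\[
\frac{\eps\gamma}6\sum_{j\ge0}\frac1{(1+j\gamma/2)^2}\le\frac{\eps\gamma}6\Big(1+\frac2\gamma\Big)\le\frac\eps2 .
\]
The total size is thus at most $e^{\eps/2}n\le(1+\eps)n$.

Finally, as long as two sets have size at most $s_0/2$, we replace them by their union.
If $n\le s_0$, there is only one set.
Otherwise, at most $1+4n/s_0\le5n/s_0\le n/\rho$ sets remain.
\end{proof}

\section{A near-linear time algorithm}\label{sec:algorithm}
We count additions, subtractions, and comparisons of weights at unit cost.
The offset $\xi_x$ is represented symbolically, as the index of $x$ times an infinitesimal.

\begin{theorem}\label{thm:algorithm}
Given $G$, $h$, $\rho$, and $\eps$ as in \cref{thm:cover}, a randomized algorithm computes such a cover with high probability in time $n\cdot(h\log n/\eps)^{\Oh(1)}$.
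It also names, for every node $u$, a set of the cover that contains $N_\rho(u)$.
\end{theorem}

The key point is that we can search the dense graphs $L_U$ at the cost of searching~$G$.

\begin{lemma}\label{lem:bfs}
Given $f$, $g$, and $G[U]$ with $m$ arcs, each of the following can be computed in time $\Oh((|U|+m)\log n)$: the closed neighborhood in $L_U$ of a set $X\subseteq U$, and a breadth-first search forest of $L_U$.
\end{lemma}
\begin{proof}
We run Dijkstra's algorithm twice.
The first run follows the reversed arcs of $G[U]$ and starts from all $x\in X$ with labels $g(x)$.
It does not scan a node $u$ whose label exceeds $f(u)$.
Since suffixes of arms are arms, it scans exactly the start nodes of the arms in $U$ that end in~$X$.

The second run follows the arcs forwards and starts from these nodes $u$ with labels $-f(u)$.
It does not scan a node $v$ whose label exceeds $-g(v)$.
Since prefixes of arms are arms, it scans exactly the nodes that are joined to $X$ by a link in~$U$.
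By passing the origin along with each label, we also obtain a neighbor in $X$ for every newly found node.

Both runs scan only nodes in the closed neighborhood of $X$.
In a breadth-first search, $X$ ranges over the layers, so each node is scanned for at most three of them.
\end{proof}

\begin{proof}[Proof of \cref{thm:algorithm}]
\emph{The ball system.}
Let $\kappa$ be a sufficiently large multiple of $\lceil\log n\rceil$.
If $\rho+1\le\kappa$, we use $f_{V,\rho+1}$.
Otherwise, we sample each node into $R$ with probability $\kappa/(2\rho+2)$ and use $f_{R,\kappa}$.
By Chernoff bounds, the following holds for all $u$ with high probability.
The set $N_\rho(u)$ has fewer than $\kappa$ sampled nodes.
If $u$ reaches at least $4(\rho+1)$ nodes, then the first $4(\rho+1)$ of them include at least $\kappa$ sampled ones.
Hence $N_\rho(u)\subseteq B(u)$ and $|B(u)|\le4(\rho+1)$.
The function is computed in time $\Oh(\kappa\delta n\log n)$ by a multi-source Dijkstra search on the reversed graph, in which every node accepts at most $\kappa$ distinct sources.

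\emph{One split.}
For a given set $P$, one Dijkstra search yields $g$ and $\pi$.
The cells of \cref{lem:cells} require $\Oh(h)$ breadth-first searches on each node, which \cref{lem:bfs} provides.
For $P=V$ we have $g(v)=\xi_v$, and $L_V$ is the conflict graph.
So \cref{lem:bfs} also evaluates $\Gamma[X]$ for any set~$X$.
To find an $\alpha$-heavy set of $Y$, we draw $\Oh(\alpha^{-1}\log n)$ samples of $Y$ and keep the nodes that occur in at least an $\alpha/2$ fraction of them.
This is correct with high probability by Chernoff bounds.
Since $1/\eta$ and $1/\theta$ are polynomial in $h/\sigma$, a call to \cref{lem:separate} takes time $s\cdot(h\log n/\sigma)^{\Oh(1)}$.

A ball of the current system lies in $V_2\cup Z$ if it meets $V_2\setminus Z$, and in $V_1\cup Z$ otherwise.
The first run in the proof of \cref{lem:bfs}, with $P=V$ and $X=V_2\setminus Z$, distinguishes these cases for all balls at once.
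We can thus follow each original ball down to a set that contains it.

\emph{Total time.}
The recursion has depth $\Oh(h^2\log n)$, and the calls at any one depth have at most $2n$ nodes in total.
Throughout, $1/\sigma=\Oh(h^2\eps^{-1}\log^2n)$.
\end{proof}

\section{Bounds on the number of shortcuts}\label{sec:shortcuts}
Fix a class $\mathcal C$ of graphs, all directed or all undirected.
Let $\scut_k(n,\rho)$ be the largest optimum of \probMSP{} over all graphs in $\mathcal C$ with at most $n$ nodes and all positive weights.
Likewise, let $\hs_k(m)$ be the largest size of a minimum exact $k$-hopset over the graphs in $\mathcal C$ with at most $m$ nodes.

\begin{theorem}\label{thm:local}
Let $\mathcal C$ be a class of $K_h$-minor-free graphs that is closed under subgraphs and disjoint unions.
There is an integer $c_h=\Oh(h^{22})$ such that, for all $k\ge1$ and $1\le\rho<n$,
\[
\Big\lfloor\frac n{\rho+1}\Big\rfloor\cdot\hs_k(\rho+1)\ \le\ \scut_k(n,\rho)\ \le\ \frac n\rho\cdot\hs_k(c_h\rho).
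\]
\end{theorem}
\begin{proof}
For the lower bound, take disjoint copies of a graph that attains $\hs_k(\rho+1)$.
No node reaches more than $\rho$ others, so a solution contains a full hopset for each copy.

For the upper bound, pad the graph with isolated nodes to $n$ nodes, and let $U_1,U_2,\dots$ be the cover of \cref{thm:cover} for $\eps=1$.
Choose a minimum exact $k$-hopset of each $G[U_i]$.
Insert all their pairs into $G$, now weighted by their distances in~$G$.
Let $x\in N_\rho(u)\subseteq U_i$.
Every shortest path from $u$ to $x$ lies in $N_\rho(u)$, so their distance in $G[U_i]$ is $d(u,x)$.
The hopset of $G[U_i]$ realizes this distance with at most $k$ edges.
The new weights can only make this path lighter, and they do not change any distance of~$G$.
\end{proof}

Bounds on hopsets now carry over directly.
We use the following two, which rest on standard techniques (compare~\cite{Cohen,GPPR}) and are proved in \cref{app:hopsets} for completeness.

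\begin{lemma}\label{lem:hopsets}
For $K_h$-minor-free graphs and $k\ge2$, we have $\hs_k(m)=\Oh_h(km^{1+1/k})$.
For undirected planar graphs, $\hs_2(m)=\Omega(m^{3/2})$.
\end{lemma}

\begin{corollary}\label{cor:bounds}
Let $\rho<n$, and let $\rho$ exceed a sufficiently large constant.
\begin{enumerate}
\item For $k\ge2$, every $K_h$-minor-free graph with positive weights can be turned into a $(k,\rho)$-graph by $\Oh_h(kn\rho^{1/k})$ shortcuts. For $k=\lceil\log_2\rho\rceil$, this is $\Oh_h(n\log\rho)$.
\item For undirected planar graphs, $\scut_2(n,\rho)=\Theta(n\sqrt\rho)$.
\item For undirected graphs of treewidth at most a fixed $w\ge1$, we have $\scut_2(n,\rho)=\Theta(n\log\rho)$ and $\scut_3(n,\rho)=\Theta(n\log\log\rho)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two claims combine \cref{thm:local,lem:hopsets}.
For the third, graphs of treewidth $w$ on $m$ nodes have exact $2$-hopsets of size $\Oh(wm\log m)$ and exact $3$-hopsets of size $\Oh(wm\log\log m)$~\cite{GPPR,GKV}.
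A path already requires $\Omega(m\log m)$ and $\Omega(m\log\log m)$ shortcuts, respectively~\cite{AS}.
\end{proof}

\section{The role of the excluded minor}\label{sec:limits}
In the geometric shallow cutting lemma, the query points are arbitrary and only a given set of sites is counted.
Our cover extends to this setting.
For a set $P\subseteq V$ of \emph{sites}, a \emph{$t$-cutting} is a family of at most $|P|/t$ subsets of $P$ such that, for every node $u\in V$, one subset contains the $t$ sites with the smallest finite keys at~$u$ (or all reachable sites, if there are fewer).

\begin{theorem}\label{thm:sites}
Every $K_h$-minor-free graph with positive weights has, for every site set $P$ and $1\le t\le|P|$, a $t$-cutting with sets of size $\Oh(h^{22}t)$.
Conversely, every undirected graph with a $K_{h^2}$ minor has positive weights and a site set for which every $2$-cutting contains a set of size at least $\sqrt h$.
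\end{theorem}
\begin{proof}
Attach $n$ new leaves to each site $x$ by edges of weight $\xi_x$.
The new graph is $K_h$-minor-free and has $(|P|+1)n$ nodes.
Apply \cref{thm:cover} to it with $\eps=1$ and $\rho=(t+1)n$.
The $\rho$-neighborhood of an original node has at most $n$ original nodes, so it includes all leaves of the $t$ nearest sites.
Replace each set of the cover by the sites all of whose leaves it contains.
This gives at most $(|P|+1)/(t+1)\le|P|/t$ sets of size $\Oh(h^{22}t)$.

For the converse, fix a minor model of the graph obtained from $K_h$ by subdividing every edge once.
Place one site in each of the $h$ branch sets of the original nodes.
Give weight $1/n$ to the edges inside branch sets, weight $1$ to one representative of each edge of the model, and weight $3$ to all other edges.
A node in the branch set that subdivides $\{p,q\}$ has distance less than $2$ to the sites $p$ and $q$, and at least $3$ to all other sites.
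Thus every pair of sites lies in one of at most $h/2$ sets.
If these sets have size at most $z$, then $\frac h2\binom z2\ge\binom h2$, and so $z\ge\sqrt h$.
\end{proof}

Hence a class of undirected graphs has $t$-cuttings with sets of size $\Oh(t)$, for all weights and sites, if and only if it excludes a minor.
Without an excluded minor, the answer to our question also changes.

\begin{proposition}\label{prop:girth}
Let $j>k\ge2$ and $\rho=3(2^j-1)$.
Every unweighted cubic graph of girth greater than $2j$ needs at least $3n2^{j/k}/(4j)=\Omega(n\rho^{1/k}/\log\rho)$ shortcuts to become a $(k,\rho)$-graph.
\end{proposition}
\begin{proof}
The $\rho$ nearest neighbors of a node are exactly the other nodes within distance~$j$.
There are $3n2^{j-2}$ paths with $j$ edges, and each is the unique shortest path between its ends.
Each of them must therefore have a shortcut that spans a subpath with $i\ge j/k>1$ edges.
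A fixed subpath with $i$ edges lies on $(j-i+1)2^{j-i}\le j2^{j-j/k}$ of these paths.
\end{proof}

Cubic graphs of arbitrarily large girth exist~\cite{ES}.
If the girth exceeds $c\rho$ for a constant $c$, all subgraphs on $c\rho$ nodes are forests and have exact $2$-hopsets with $\Oh(\log\rho)$ shortcuts per node.
For fixed $k$, the whole graph still needs a number of shortcuts per node that is polynomial in~$\rho$.

\section{Conclusion}
In a graph with a fixed excluded minor, the $\rho$-neighborhoods fit into sets of size $\Oh(\rho)$ that overlap very little, and such sets can be found in near-linear time.
As a consequence, the worst-case size of $(k,\rho)$-shortcut sets is determined by hopsets on $\Theta(\rho)$ nodes.
Our constants are large, and we make no claim about practical performance.
The following questions are left open:
\begin{enumerate}
\item What is the right dependence on $h$ and $\eps$ in \cref{thm:cover}? For cuttings, \cref{thm:sites} shows that a polynomial dependence on $h$ cannot be avoided.
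\item Can the cover be computed in near-linear time deterministically, or in parallel with near-linear work and small depth?
\item \cref{thm:local} concerns the worst case. Can the cover also be used to approximate the optimum of an individual minor-free instance of \probMSP{}?
\end{enumerate}

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:hopsets}}\label{app:hopsets}

\begin{proof}[Proof of the upper bound]
Constants may depend on $h$.
A $K_h$-minor-free graph on $m$ nodes has a balanced separator of size $\Oh(\sqrt m)$~\cite{AST}.
We use two standard consequences.
First, for $1\le r\le m$, the graph has an $r$-division~\cite{Fred}.
This is a partition of the edges into $\Oh(m/r)$ regions, each with $\Oh(r)$ nodes and $\Oh(\sqrt r)$ \emph{boundary nodes}, which are the nodes shared with other regions.
Second, separate a region recursively, and call the nodes in the separators of all subproblems containing $x$ the \emph{hubs} of~$x$.
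Then $x$ has $\Oh(\sqrt r)$ hubs, and every path in the region contains a common hub of its two ends.

Let $q=\lfloor k/2\rfloor$.
For $j=1,\dots,q$, take an $m^{2j/k}$-division with boundary $\partial_j$.
If $k$ is even, let the last division consist of a single region, so that $\partial_q=\emptyset$.
With $\partial_0=V$, we have $|\partial_j|=\Oh(m^{1-j/k})$ for all~$j$.

Each $x\in\partial_{j-1}\setminus\partial_j$ lies in at most one region of division~$j$.
Connect $x$ to its hubs and to the boundary nodes of that region, in each direction in which the distance is finite.
This takes $\Oh(|\partial_{j-1}|\,m^{j/k})=\Oh(m^{1+1/k})$ shortcuts for each~$j$.
If $k$ is odd, also connect all pairs in $\partial_q$, which takes $\Oh(m^{2-2q/k})=\Oh(m^{1+1/k})$ shortcuts.

Consider a shortest path from $u_0$ to $v_0$, and proceed for $j=1,\dots,q$.
If the subpath from $u_{j-1}$ to $v_{j-1}$ avoids $\partial_j$, it lies in one region.
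At most two hops through a common hub then finish the path, for a total of at most $2j\le k$ hops.
Otherwise, let $u_j$ and $v_j$ be the first and last node of the subpath in~$\partial_j$.
At most one hop leads from $u_{j-1}$ to $u_j$, and at most one from $v_j$ to $v_{j-1}$.
If all $q$ steps are of the second kind, then $k$ is odd, and one further hop joins $u_q$ to~$v_q$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Take the $N\times N$ grid with $N=\lfloor\sqrt m\rfloor$.
Vertical edges have weight $1$, and horizontal edges in row $y\in\{1,\dots,N\}$ have weight $1+y/N^2$.
Let $u=(x,y)$ and $v=(x',y')$ with $x<x'$ and $y<y'$.
The unique shortest path from $u$ to $v$ follows row $y$ and then column~$x'$.

With a $2$-hopset, this path is traversed in at most two hops through one of its nodes~$z$.
If $z$ lies in row $y$, charge $(u,v)$ to the hop $\{z,v\}$, which determines $v$ and~$y$.
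Otherwise, charge it to the hop $\{u,z\}$, which determines $u$ and~$x'$.
Each edge or shortcut is charged at most $2N$ times.
There are $\binom N2^2$ pairs and fewer than $2N^2$ edges, so the hopset has size $\Omega(N^3)$.
\end{proof}

\end{document}
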